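# The Cost of Flattening Spectrally Normalized Neural Networks: Sharp Exponents at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known separations between deep and shallow networks use a deep network that is steep, a domain that is large, or an accuracy that shrinks with the dimension. We ask what depth can do when all three are excluded: every weight matrix has spectral norm at most one, inputs lie in the unit ball, and the accuracy is a small constant. We show that approximating such a network, with $L\ge2$ hidden layers of width $n$, by one hidden layer takes $\exp\big(n^{1-2^{1-L}+o(1)}\big)$ neurons in the worst case. For two hidden layers the answer is $\exp(\Theta(\sqrt n))$, and it is attained by two bias-free ReLU layers joined by a Hadamard matrix. The lower bounds hold in mean square and allow the shallow network arbitrary weights and activations. The upper bounds are uniform and do not depend on the input dimension. It follows that spectrally normalized networks of linear width form a strict depth hierarchy at constant accuracy, and that at every fixed depth they are agnostically learnable in time subexponential in the width.

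**Keywords.** Depth separation; spectral normalization; Lipschitz networks; ridge functions; Fourier norm; bounded indistinguishability.

**Mathematics Subject Classification (2020).** 41A25, 41A30, 41A63, 68Q17, 68T07.

## 1 Introduction

We determine how many neurons one hidden layer needs in order to imitate a deep network whose layers are all 1-Lipschitz. The answer is a stretched exponential in the width, and its exponent identifies the depth.

### 1.1 From Lipschitz targets to Lipschitz networks

Two hidden layers can be exponentially more economical than one [12, 13]. Safran, Eldan, and Shamir [21] observed that the examples behind this statement oscillate rapidly. They asked whether a separation survives when the Lipschitz constant, the radius of the domain, and the accuracy are all independent of the dimension.

Safran, Reichman, and Valiant [22] gave a positive answer for shallow networks with exponentially bounded weights. Their input distribution is supported on exponentially many small cubes, and their target is Lipschitz because these cubes are far apart. The deep network has to match the target only on the cubes, and no dimension-free bound on its slope is obtained. In the other direction, Venturi, Jelassi, Ozuch, and Bruna [27] proved that fixed depth gives no superpolynomial advantage at constant accuracy if each neuron's weights have bounded $\ell^1$ norm.

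These results leave open the standard way of making a network itself Lipschitz in the Euclidean norm. Consider
$$
f(x)=c+\big\langle v,\Phi_L(W_L\Phi_{L-1}(\cdots\Phi_1(W_1x)))\big\rangle,\qquad \|W_l\|\le1,\quad |v|\le1, \tag{1}
$$
where $\|\cdot\|$ is the spectral norm and each $\Phi_l$ applies 1-Lipschitz functions coordinatewise. This normalization is used for robustness [2, 11], for stable training [17], and in margin bounds [4]. Can (1) be replaced, on the unit ball and to constant accuracy, by a shallow network of polynomial size? If not, how does the cost depend on $L$?

### 1.2 Main results

Let $N_L(n,\varepsilon)$ be the number of ReLU neurons in one hidden layer needed, in the worst case, to approximate a network (1) of width $n$ within $\varepsilon$ on the unit ball. Put
$$
\theta_L:=1-2^{1-L},\qquad\text{so that}\qquad \theta_1=0,\quad \theta_2=\tfrac12,\quad \theta_{L+1}=\tfrac12(1+\theta_L).
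$$

**The exponent.** For each $L\ge2$, all $\varepsilon$ below a constant $\varepsilon_L$, and all large $n$, we prove
$$
c_L\,\frac{n^{\theta_L}}{(\log n)^{\theta_{L-1}}}\ \le\ \log N_L(n,\varepsilon)\ \le\ C_L\Big(\frac n{\varepsilon^2}\Big)^{\theta_L} \tag{2}
$$
(Theorems 3.6 and 5.6). The lower bound is attained by bias-free ReLU networks whose inner matrices are scaled random sign matrices. It holds in $L^2$ of a distribution on the unit ball, against sums of arbitrary ridge functions.

**An explicit network.** Let $H$ be the orthogonal $d\times d$ Walsh–Hadamard matrix and $\sigma$ the ReLU. The function
$$
f_d(x)=\frac1{\sqrt d}\sum_{j=1}^d\sigma\big((H\sigma(x))_j\big) \tag{3}
$$
requires $\exp(\Theta(\sqrt d))$ shallow neurons at small constant accuracy (Theorem 6.1).

**Depth hierarchy and learning.** Some networks (1) with $L+1$ hidden layers of width $n$ require width $n^{1+1/(2^L-2)-o(1)}$ when only $L\ge2$ hidden layers of bounded spectral norm are allowed (Corollary 6.2). The class (1) can be learned agnostically, under every distribution on the unit ball, from $\exp(O(n^{1-2^{-L}}))$ examples at fixed accuracy. The running time is polynomial in this number and the input dimension (Corollary 6.3).

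**Scope.** The depth is fixed, and our $\varepsilon_L$ decreases doubly exponentially in $L$. For $L\ge3$ the two sides of (2) differ by a power of $\log n$ smaller than one. We do not claim that the dependence on $\varepsilon$ is sharp. The hard distribution depends on the network. Between consecutive depths with at least two hidden layers, the separation we prove is polynomial.

### 1.3 Related work

At constant accuracy, polynomial shallow width suffices for Lipschitz radial functions [21] and for Lipschitz functions under the uniform distribution on a cube [15]. Zhu and Ren [29] prove separations with unrestricted shallow weights for product distributions, and show that for 1-Lipschitz targets these need radius of order $\sqrt d$. Gaussian inputs are treated in [6]. Safran [20] proves an exponential depth hierarchy for ReLU networks without norm constraints. Ren, Wang, and Lee [19] prove lower bounds against constant-depth networks with smooth activations and controlled weights on the Boolean cube. Here the normalization is imposed on the deep network, and the shallow competitor is unrestricted. By (2), the bound $e^{\Omega(d)}$ of [22] cannot hold for normalized networks of fixed depth and width $O(d)$.

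Our upper bound follows Barron [3] in sampling from a Fourier representation. For the sampling step we use the dimension-free uniform bound of Sonoda et al. [26]. Expanding a polynomial of a trigonometric sum is the method of [27]. We add a dyadic decomposition suited to Euclidean norms, and a Gaussian smoothing step between layers that stops the degrees from multiplying. The learning result uses the kernel of [24]. Its case $L=1$ corresponds to a theorem of Goel, Kanade, Klivans, and Thaler [14]. Composing their approximations layer by layer gives degree of order $n^{L/2}$, which is not sublinear for $L\ge2$.

Our lower bound draws on bounded indistinguishability [5] and on the spectral method for approximate rank, as in [25]. Priors with matching moments are a standard tool for $\ell^1$ functionals [8], and rounding a Hadamard transform to signs recalls Forrelation [1]. That polynomial projection on the ball preserves ridge functions is classical [16, 18]. The exponents $1-2^{-L}$ also occur in the upper bounds of Bun, Kothari, and Thaler [7] for linear-size Boolean circuits of bounded depth; we do not use those bounds.

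### 1.4 Notation and organization

We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball of the space at hand, and $\mathbf 1$ for the all-ones vector. Scalar functions act on vectors coordinatewise, and $\tau^S:=\prod_{i\in S}\tau_i$. The constants $c,C$ are absolute, while $c_L,C_L$ depend only on $L$; they may change from line to line. On $\mathbb R$ we use $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$.

Fix an even Schwartz probability density $\rho$ with
$$
\hat\rho\ge0,\qquad \hat\rho(\omega)=0\quad\text{for }|\omega|\ge1. \tag{4}
$$
For instance, take $\hat\rho=\psi*\psi/\|\psi\|_2^2$, where $\psi\ge0$ is a nonzero even smooth function supported in $[-\frac12,\frac12]$.

Section 2 defines the two network classes, and Section 3 proves the upper bound. Section 4 gives a criterion for lower bounds against ridge sums, and Section 5 constructs networks that meet it. Section 6 treats the example (3) and the two corollaries. Section 7 lists open problems.

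## 2 Normalized networks and ridge sums

We specify the deep and shallow classes, together with the Fourier norm through which we compare them.

**Definition 2.1 (Normalized network).** The class $\mathcal F_L(n)$ consists of the functions (1), on any $\mathbb R^d$, in which each $W_l$ has at most $n$ rows and $\Phi_l(u)=(\phi_{l,j}(u_j))_j$ with 1-Lipschitz $\phi_{l,j}:\mathbb R\to\mathbb R$. The network is *centred* if $c=0$ and all $\phi_{l,j}(0)=0$.

Biases are absorbed in the $\phi_{l,j}$ and are unrestricted. Let $u^0_{l,j}$ be the preactivation at $x=0$. Replacing $\phi_{l,j}(s)$ by $\phi_{l,j}(s+u^0_{l,j})-\phi_{l,j}(u^0_{l,j})$ shows that $f-f(0)$ is a centred network. By padding with zeros we may assume that every layer has exactly $n$ units. Each layer of a centred network maps $B$ into $B$.

**Definition 2.2 (Shallow approximants).** A *ridge sum of length $N$* is a function $\sum_{j=1}^Ng_j(\langle w_j,x\rangle)$ with locally bounded Borel functions $g_j$. We write $N(f,\varepsilon)$ for the least $N\ge1$ such that some $c+\sum_{j=1}^Nc_j\sigma(\langle w_j,x\rangle-b_j)$ is within $\varepsilon$ of $f$ on $B$. We put $N_L(n,\varepsilon):=\sup_{f\in\mathcal F_L(n)}N(f,\varepsilon)$.

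Let $\mathcal A$ be the algebra of functions $G(u)=\int e^{i\langle\omega,u\rangle}\Gamma(d\omega)$, where $\Gamma$ is a finite complex measure. Let $\|G\|_{\mathcal A}$ be the total variation of $\Gamma$. This norm is submultiplicative and dominates the supremum norm. We say that $G$ has *bandwidth* $T$ if $\Gamma$ is supported in $\{|\omega|\le T\}$. Composition with a linear map of norm at most one increases neither the norm nor the bandwidth.

## 3 Approximation by one hidden layer

We pass through the network from the output to the input. Crossing a layer turns bandwidth $T$ into norm $e^{O(T)}$, and Gaussian smoothing turns norm $e^M$ into bandwidth $O(\sqrt{nM})$. Alternating the two steps produces the exponents $\theta_L$.

### 3.1 The Fourier norm of one layer

**Lemma 3.1 (Compactly supported Lipschitz functions).** If $g:\mathbb R\to\mathbb R$ is $\Lambda$-Lipschitz and vanishes outside $[-a,a]$, then $\|g\|_{\mathcal A}\le2\Lambda a$.

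*Proof.* We have $\|g\|_2^2\le\frac23\Lambda^2a^3$ and $\|g'\|_2^2\le2\Lambda^2a$. Cauchy–Schwarz with the weight $a^{-2}+\omega^2$, followed by Plancherel, gives
$$
\frac1{2\pi}\int|\hat g|\le\frac1{2\pi}(\pi a)^{1/2}\big(2\pi(a^{-2}\|g\|_2^2+\|g'\|_2^2)\big)^{1/2}\le2\Lambda a.\qquad\square
$$

In the next two lemmas, $\Phi(u)=(\phi_i(u_i))_{i\le n}$ with 1-Lipschitz $\phi_i$ and $\phi_i(0)=0$. We put $J=\lceil\log_2\sqrt n\rceil$ and $\chi(s)=\min\{1,(2-|s|)_+\}$.

**Lemma 3.2 (Dyadic decomposition).** For $|\zeta|\le1$ there are real $h_0,\dots,h_J\in\mathcal A$ such that $\langle\zeta,\Phi\rangle=\sum_jh_j$ on $B$ and
$$
\|h_j\|_{\mathcal A}\le36\cdot2^j,\qquad \sup_B|h_j|\le3\cdot2^{-j}.
$$

*Proof.* Put $h=\langle\zeta,\Phi\rangle$ and $a_i=\max\{|\zeta_i|,n^{-1/2}\}$, so that $\sum_ia_i^2\le2$. Define
$$
H_j(u)=\sum_i\zeta_i\,\phi_i(u_i)\,\chi\big(u_i/(2^ja_i)\big).
$$
The function $\phi_i(s)\chi(s/(2^ja_i))$ is 3-Lipschitz and vanishes for $|s|\ge2^{j+1}a_i$. Lemma 3.1 gives $\|H_j\|_{\mathcal A}\le12\cdot2^j\sum_ia_i^2\le24\cdot2^j$. For $u\in B$,
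$$
|h(u)-H_j(u)|\le\sum_{i:\,|u_i|>2^ja_i}a_i|u_i|\le2^{-j}\sum_iu_i^2\le2^{-j}.
$$
Moreover $|h|\le1$ on $B$, and $H_J=h$ there because $2^Ja_i\ge1$. Take $h_0=H_0$ and $h_j=H_j-H_{j-1}$. $\square$

**Lemma 3.3 (A plane wave after one layer).** Let $T\ge1$, $|\xi|\le T$, and $0<\delta\le1$. There is $E_\xi\in\mathcal A$ with $\sup_B|E_\xi-e^{i\langle\xi,\Phi\rangle}|\le\delta$ and
$$
\log\|E_\xi\|_{\mathcal A}\le CT+C(J+1)^2\log\frac{2(J+1)}\delta .
$$

*Proof.* Apply Lemma 3.2 to $\zeta=\xi/T$, so that $e^{i\langle\xi,\Phi\rangle}=\prod_je^{iTh_j}$ on $B$. Put
$$
y_j=3T2^{-j},\quad \ell=\log\frac{2(J+1)}\delta,\quad D_j=\lceil e^2y_j+\ell\rceil,\quad P_j=\sum_{r<D_j}\frac{(iTh_j)^r}{r!}.
$$
On $B$ we have $|Th_j|\le y_j$, and hence
$$
|P_j-e^{iTh_j}|\le y_j^{D_j}/D_j!\le(ey_j/D_j)^{D_j}\le e^{-\ell}.
$$
Thus $E_\xi=\prod_jP_j$ has error at most $(1+e^{-\ell})^{J+1}-1\le e^{\delta/2}-1\le\delta$.

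Since $\|Th_j\|_{\mathcal A}\le12\cdot4^jy_j$, we have $\|P_j\|_{\mathcal A}\le(12\cdot4^j)^{D_j}e^{y_j}$. Therefore $\log\|E_\xi\|_{\mathcal A}\le C\sum_{j\le J}(j+1)(T2^{-j}+\ell)$, which gives the claim. $\square$

### 3.2 Gaussian smoothing and induction on the depth

**Lemma 3.4 (From norm to bandwidth).** Let $F:\mathbb R^n\to\mathbb R$ be 1-Lipschitz with $F(0)=0$. Let $0<\varepsilon\le\frac14$, $Q=n/\varepsilon^2$, and $\log(1/\varepsilon)\le M\le Q/15$. Suppose that $\|G\|_{\mathcal A}\le e^M$ and $|G-F|\le\varepsilon$ on $2B$. Then there is $G'$ of bandwidth $2\sqrt{QM}$ with $\|G'\|_{\mathcal A}\le e^M$ and $|G'-F|\le4\varepsilon$ on $B$.

*Proof.* Let $Z\sim\mathcal N(0,I_n/Q)$. Then $\mathbb E|Z|\le\varepsilon$. Since $n\le Q/16$,
$$
\mathbb P(|Z|>1)\le e^{-Q/4}\,\mathbb Ee^{Q|Z|^2/4}=2^{n/2}e^{-Q/4}\le e^{-Q/5}\le e^{-3M}.
$$
For $u\in B$, splitting according to whether $|Z|\le1$ gives
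$$
|\mathbb EG(u+Z)-F(u)|\le\varepsilon+\mathbb E|Z|+(e^M+1)e^{-3M}\le3\varepsilon.
$$
Averaging over $Z$ multiplies the measure of $G$ by $e^{-|\omega|^2/(2Q)}$. Obtain $G'$ by deleting the part with $|\omega|>2\sqrt{QM}$. That part has variation at most $e^Me^{-2M}\le\varepsilon$. $\square$

**Proposition 3.5 (Fourier approximation of a normalized network).** Let $L\ge1$, $0<\varepsilon\le1$, and $Q=n/\varepsilon^2$. For every centred $F\in\mathcal F_L(n)$ on $\mathbb R^n$ there is $G\in\mathcal A$ of bandwidth $C_LQ^{\theta_{L+1}}$ with
$$
\sup_B|G-F|\le\varepsilon,\qquad \log\|G\|_{\mathcal A}\le C_L(Q^{\theta_L}+\log Q).
$$

*Proof.* For $L=1$, write $F(x)=\sum_iv_i\phi_i((W_1x)_i)$. The function $\phi_i\chi$ equals $\phi_i$ on $[-1,1]$, is 3-Lipschitz, and has norm at most 12. Convolve it with $T\rho(T\,\cdot)$. This changes its values by at most $C/T$, does not increase its norm, and gives bandwidth $T$. As $\sum_i|v_i|\le\sqrt n$, the choice $T=C\sqrt Q$ gives error $\varepsilon$ and norm at most $12\sqrt n$.

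Now let $L\ge2$. By changing $C_L$, it suffices to obtain error $24\varepsilon$ for all $\varepsilon$ below a constant depending on $L$.

*Step 1: crossing the first layer.* Write $F(x)=\tilde F(\Phi_1(W_1x))$ with centred $\tilde F\in\mathcal F_{L-1}(n)$. By induction, $\tilde F$ has an $\varepsilon$-approximant of bandwidth $T=C_{L-1}Q^{\theta_L}$ and norm at most $e^{\tilde M}$, where $\tilde M=C_{L-1}(Q^{\theta_{L-1}}+\log Q)$.

Partition the frequency ball into small cells and move the mass of each cell to one of its points. This gives a finite sum $\sum_\xi c_\xi e^{i\langle\xi,\cdot\rangle}$ within $2\varepsilon$ of $\tilde F$ on $B$, with $|\xi|\le T$ and $\sum_\xi|c_\xi|\le e^{\tilde M}$.

Apply Lemma 3.3 to $\Phi_1$ with $\delta=\varepsilon e^{-\tilde M}$. Then $G_1(x)=\sum_\xi c_\xi E_\xi(W_1x)$ is within $3\varepsilon$ of $F$ on $B$, and
$$
\log\|G_1\|_{\mathcal A}\le\tilde M+CT+C\log^2(2Q)\big(\tilde M+\log(2Q)\big)\le C_L'Q^{\theta_L}.
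$$
The last inequality holds with some $C_L'\ge1$ because $\theta_{L-1}<\theta_L$.

*Step 2: reducing the bandwidth.* The function $F(2x)/2$ is also a centred member of $\mathcal F_L(n)$, with activations $\phi_{l,j}(2s)/2$. Apply Step 1 to it and rescale. We obtain an approximant within $6\varepsilon$ of $F$ on $2B$, of norm at most $e^M$, where $M=C_L'Q^{\theta_L}+\log2$.

Since $\frac12\le\theta_L<1$ and $Q\ge\varepsilon^{-2}$, we have $\log(1/(6\varepsilon))\le M\le Q/540$ for small $\varepsilon$. Lemma 3.4, with $6\varepsilon$ in place of $\varepsilon$, gives error $24\varepsilon$, the same norm bound, and bandwidth $\frac13\sqrt{QM}\le C_LQ^{\theta_{L+1}}$. $\square$

### 3.3 The width bound

We use the following case of [26, Theorem 6.5]. Let $\Gamma$ be a positive measure of mass $V$ on $\{(\omega,b):|\omega|\le T,\ |b|\le\pi\}$. For each $m\ge1$ there are $m$ points $(\omega_j,b_j)$ in this set with
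$$
\sup_{u\in B}\Big|\frac Vm\sum_{j=1}^m\cos(\langle\omega_j,u\rangle-b_j)-\int\cos(\langle\omega,u\rangle-b)\,d\Gamma\Big|\le\frac{8V\big(1+\sqrt2(T+\pi)\big)}{\sqrt m}. \tag{5}
$$

**Theorem 3.6 (Upper bound).** For $L\ge2$, $n\ge1$, and $0<\varepsilon\le1$,
$$
\log N_L(n,\varepsilon)\le C_L(n/\varepsilon^2)^{\theta_L}.
$$

*Proof.* Write $f(x)=f(0)+F(W_1x)$, where $F$ is a centred network on $\mathbb R^n$ whose first matrix is the identity. It suffices to approximate $F$ on $B$.

Take $G$ from Proposition 3.5 with accuracy $\varepsilon/3$. Let $T\ge1$ and $e^M\ge1$ be the stated bounds on its bandwidth and norm. By polar decomposition of its measure, $\operatorname{Re}G$ is an integral as in (5) with $V\le e^M$. Hence $O((Te^M/\varepsilon)^2)$ cosines approximate it within $\varepsilon/3$.

Interpolate each cosine linearly on $[-T,T]$ to accuracy $\varepsilon e^{-M}/3$, using $O(Te^M/\varepsilon)$ ReLUs. The total error is at most $\varepsilon$ and the total width is $O((Te^M/\varepsilon)^3)$. Its logarithm has the stated bound. $\square$

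## 4 Ridge sums with arbitrary weights

A ridge sum may hide large cancellations, so its terms cannot be estimated one at a time. We instead show that a short ridge sum, after local averaging, is close to a matrix of low rank.

Let $\lambda$ be the uniform probability measure on $B\subset\mathbb R^d$. For $0<r\le\frac12$, let $U_r$ be a random vector whose density with respect to $\lambda$ is
$$
K(x)=\kappa\,(1-|x|^2/r^2)_+^{d+1},
$$
where $\kappa$ is the normalizing constant. Thus $|U_r|\le r$. Integrating over $|x|\le r/2$ shows that $\kappa\le(4/r)^d$.

**Lemma 4.1 (Polynomial replacement).** Let $g$ be a ridge sum of length $N$, and put $D=\lceil16\pi d/r^4\rceil$. There is a sum $P$ of $N$ ridge polynomials of degree at most $2D$ such that
$$
|P(y)-\mathbb Eg(y+U_r)|\le r\,\|g\|_{L^2(\lambda)}\qquad(|y|\le\tfrac12).
$$

*Proof.* Let $\Pi$ be the orthogonal projection of $L^2(\lambda)$ onto polynomials of degree at most $2D$. For a unit vector $w$, let $E_w$ be conditional expectation given $\langle w,x\rangle$.

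In coordinates $x=(x_1,x')$ with $w=e_1$, the operator $E_w$ sends $x_1^j(x')^\alpha$ to a multiple of $x_1^j(1-x_1^2)^{|\alpha|/2}$ if $|\alpha|$ is even, and to zero otherwise. So $E_w$ preserves the range of $\Pi$. Being self-adjoint, it commutes with $\Pi$. It follows that $\Pi g$ is a sum of $N$ ridge polynomials of degree at most $2D$. The same is then true of $P(y):=\mathbb E(\Pi g)(y+U_r)$.

Jackson's theorem [10, Chapter 4] states that a function $\psi\in C^d[-1,1]$ is within
$$
\frac{(\pi/2)^d\,\|\psi^{(d)}\|_\infty}{(D+1)D\cdots(D-d+2)}
$$
of a polynomial of degree $D\ge d$. Apply it, after rescaling the interval, to $(1-s/r^2)_+^{d+1}$ on $[0,4]$. The $d$-th derivative is bounded by $(d+1)!\,r^{-2d}\le(2d/r^2)^d$. Since $D\ge2d$, the error is at most $(4\pi d/(r^2D))^d$.

Substituting $s=|x-y|^2$ gives a polynomial $q_y$ of degree at most $2D$ with
$$
\sup_{x\in B}|K(x-y)-q_y(x)|\le\big(16\pi d/(r^3D)\big)^d\le r.
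$$
The support of $K(\cdot-y)$ lies in $B$, and $g-\Pi g$ is orthogonal to $q_y$. Hence
$$
|\mathbb Eg(y+U_r)-P(y)|=\Big|\int(g-\Pi g)\,\big(K(\cdot-y)-q_y\big)\,d\lambda\Big|\le r\|g\|_{L^2(\lambda)}.\qquad\square
$$

**Definition 4.2 (Agreement and rounding).** Let $\mathbb P_+$ and $\mathbb P_-$ be two laws for a vector $\tau\in[-1,1]^d$. They *agree to order $k$* if $\mathbb E_+\tau^S=\mathbb E_-\tau^S$ whenever $|S|<k$. Given $\tau$, draw pairs $(a_i,b_i)\in\{\pm1\}^2$ independently with probabilities
$$
\tfrac14\big(1+\tfrac12\tau_ia_ib_i\big). \tag{6}
$$
The *rounding* of $\tau$ is $Y=(a+b)/(4\sqrt d)$. It satisfies $|Y|\le\frac12$.

**Proposition 4.3 (Width criterion).** Suppose that $\mathbb P_\pm$ agree to order $k$. Let $f$ be 1-Lipschitz with $f(0)=0$ and $\mathbb E_+f(Y)-\mathbb E_-f(Y)\ge\gamma>0$. There is an absolutely continuous probability measure $\mu$ on $B$ such that every ridge sum $g$ with $\|g-f\|_{L^2(\mu)}\le\gamma/40$ has length at least $c\gamma^64^k/d$.

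*Proof.* Note that $\gamma\le1$, and put $r=\gamma/40$. Under a third law $\mathbb P_0$, let $a$ and $b$ be independent and uniform. Let $\mu$ be the average of four measures: $\lambda$, and the laws of $Y+U_r$ under $\mathbb P_+$, $\mathbb P_-$, and $\mathbb P_0$, with $U_r$ independent of $Y$.

Let $g$ have length $N$ and error at most $r$ in $L^2(\mu)$. Its error under each of the four measures is at most $2r$. In particular $\|g\|_{L^2(\lambda)}\le2$. Take $P$ from Lemma 4.1. That lemma, Jensen's inequality, and the bound $|\mathbb Ef(y+U_r)-f(y)|\le r$ give
$$
\|P(Y)-f(Y)\|_{L^2}\le2r+2r+r=5r
$$
under each of $\mathbb P_+,\mathbb P_-,\mathbb P_0$. Consequently
$$
\mathbb E_+P(Y)-\mathbb E_-P(Y)\ge\gamma/2,\qquad \mathbb E_0P(Y)^2\le1. \tag{7}
$$

Consider integral operators on $L^2(\{\pm1\}^d)$ with the uniform measure. Let $\mathsf M$ have kernel $P((a+b)/(4\sqrt d))$. By the binomial formula, each ridge polynomial contributes rank at most $2D+1$. By (7), the Hilbert–Schmidt norm of $\mathsf M$ is at most one. Its trace norm is therefore at most $\sqrt{N(2D+1)}$.

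By (6), the difference of the densities of $(a,b)$ under $\mathbb P_+$ and $\mathbb P_-$ is
$$
\Psi(a,b)=\sum_S2^{-|S|}\big(\mathbb E_+\tau^S-\mathbb E_-\tau^S\big)\,a^Sb^S.
$$
The characters $a^S$ are orthonormal, and the terms with $|S|<k$ vanish. So the operator with kernel $\Psi$ has norm at most $2^{1-k}$. Hence
$$
\gamma/2\le\operatorname{tr}(\Psi\mathsf M)\le2^{1-k}\sqrt{N(2D+1)}.
$$
The claim follows because $2D+1\le Cd/\gamma^4$. $\square$

## 5 Hard networks at every depth

We generate the input by a chain of random encodings of one hidden sign. Each encoding raises the order of agreement from $k$ to about $\sqrt{nk}$, and each is undone, up to scale and a small error, by one normalized ReLU layer.

### 5.1 Densities and matrices

For $s\in[-1,1]$ put $\nu_s(t):=(1-s\cos2t)\,\rho(t)$.

**Lemma 5.1 (A parameter invisible at low frequencies).** Each $\nu_s$ is an even probability density bounded by $2\rho$. Its Fourier transform is affine in $s$, and is independent of $s$ on $[-1,1]$. There are absolute constants $\alpha_0$ and $\alpha_1>0$ with $\int\sigma\,\nu_s=\alpha_0+\alpha_1s$.

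*Proof.* Let $g(t)=\rho(t)\cos2t$. By (4), $\hat g(\omega)=\frac12(\hat\rho(\omega-2)+\hat\rho(\omega+2))$ is nonnegative, is not identically zero, and vanishes on $[-1,1]$. This proves everything except $\alpha_1>0$. The identity $|t|=\pi^{-1}\int(1-\cos\omega t)\,\omega^{-2}d\omega$ and Fubini give
$$
\alpha_1=-\frac12\int|t|\,g(t)\,dt=\frac1{2\pi}\int\frac{\hat g(\omega)}{\omega^2}\,d\omega>0.\qquad\square
$$

**Definition 5.2 (Balanced and spread matrices).** Let $A\in\{\pm1\}^{m'\times m}$ with $m'\ge C_0^2m$, where $C_0\ge2$ is the absolute constant fixed in the next lemma. We call $A$ *balanced* if
$$
\|A^{\mathsf T}A/m'-I\|\le C_0\sqrt{m/m'},\qquad |A^{\mathsf T}\mathbf 1|\le C_0\sqrt{mm'}.
$$
This implies $\|A\|\le2\sqrt{m'}$. We call $A$ *$(s,k)$-spread* if, for every $\eta\in\{-1,0,1\}^{m'}$ with at most $s$ nonzero entries, fewer than $k$ coordinates of $A^{\mathsf T}\eta$ exceed $\sqrt m$ in absolute value.

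Every sign matrix is $(\lfloor\sqrt m\rfloor,1)$-spread.

**Lemma 5.3 (Random sign matrices).** For a suitable $C_0$, a matrix of independent uniform signs is balanced with probability at least $1-2e^{-m}-2/m$. If
$$
s:=\Big\lfloor\sqrt{\frac{km}{6\log(2m'+1)}}\Big\rfloor\ge k\ge1,
$$
then it is $(s,k)$-spread with probability at least $1-(2m'+1)^{-s}$.

*Proof.* The standard estimate for matrices with independent isotropic subgaussian rows [28, Theorem 4.6.1] gives $\|A^{\mathsf T}A/m'-I\|\le C\sqrt{m/m'}$ with probability at least $1-2e^{-m}$. The variable $|A^{\mathsf T}\mathbf 1|^2$ has mean $mm'$ and variance at most $2mm'^2$. By Chebyshev's inequality, it exceeds $2mm'$ with probability at most $2/m$.

If $A$ is not spread, then $\eta^{\mathsf T}A\zeta>k\sqrt m$ for some $\eta$ as in the definition and some $\zeta\in\{-1,0,1\}^m$ with exactly $k$ nonzero entries. There are at most $(2m'+1)^{2s}$ such pairs. For each pair the left side is a sum of at most $sk$ independent signs. Hoeffding's inequality bounds the probability by $e^{-km/(2s)}\le(2m'+1)^{-3s}$, and a union bound finishes the proof. $\square$

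### 5.2 One encoding step

Given $\tau\in[-1,1]^m$, a sign matrix $A$ of size $m'\times m$, and $0<\beta\le1$, define
$$
t_j\sim\nu_{\tau_j}\ \text{ independently},\qquad p=\frac{\beta At}{\sqrt m},\qquad \tau'=\sin p\in[-1,1]^{m'}. \tag{8}
$$

**Lemma 5.4 (Encoding raises the order).** If two laws of $\tau$ agree to order $k$ and $A$ is $(s,k)$-spread, then the resulting laws of $\tau'$ agree to order $s$.

*Proof.* Let $|S|<s$. The product $\prod_{i\in S}\sin p_i$ is a linear combination of functions $e^{i\langle\omega,t\rangle}$, where $\omega=\beta A^{\mathsf T}\eta/\sqrt m$ and $\eta\in\{-1,0,1\}^{m'}$ has support $S$. Each such $\omega$ has fewer than $k$ coordinates with $|\omega_j|>1$. By Lemma 5.1,
$$
\mathbb E\big[e^{i\langle\omega,t\rangle}\,\big|\,\tau\big]=\prod_j\hat\nu_{\tau_j}(\omega_j)
$$
is a multilinear polynomial in those coordinates of $\tau$ alone. It therefore has the same mean under both laws. $\square$

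**Lemma 5.5 (One layer decodes).** Let $A$ be balanced, and let $\tau$ in (8) have any law. Given $t$, draw the coordinates of $t'\in\mathbb R^{m'}$ independently, in one of two ways:

1. $t_i'\sim\nu_{\tau_i'}$, and put $\alpha=\alpha_1$;
2. $t_i'=a_i+b_i$, drawn by (6) with parameter $\tau_i'$, and put $\alpha=\frac14$.

Then, with an absolute constant $C_1$,
$$
\mathbb E\Big|\frac{A^{\mathsf T}\sigma(t')}{m'}-\alpha\beta\frac t{\sqrt m}\Big|\le C_1\Big(\sqrt{\frac m{m'}}+\beta^3\Big).
$$

*Proof.* In both cases $\mathbb E[\sigma(t_i')\mid t]=\bar\alpha+\alpha\tau_i'$, with $\bar\alpha=\alpha_0$ or $\frac12$, and the conditional variance is at most $C$. Write
$$
\sigma(t')=\bar\alpha\mathbf 1+\alpha p+\alpha(\sin p-p)+w,
$$
where the coordinates of $w$ are independent and centred given $t$. We apply $A^{\mathsf T}/m'$ to each of the four terms.

By balance, the first has norm at most $C\sqrt{m/m'}$. The second differs from $\alpha\beta t/\sqrt m$ by at most $C\sqrt{m/m'}\,|t|/\sqrt m$, and $\mathbb E|t|^2\le Cm$ because $\nu_s\le2\rho$.

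For the third term, the law of $t$ is invariant under changes of sign of its coordinates. Khintchine's inequality gives $\mathbb Ep_i^6\le15\beta^6\,\mathbb E(|t|^2/m)^3\le C\beta^6$. Since $|\sin p_i-p_i|\le|p_i|^3/6$ and $\|A\|\le2\sqrt{m'}$, this term has expected norm at most $C\beta^3$.

For the fourth, $\mathbb E|A^{\mathsf T}w|^2\le Cmm'$, so it has expected norm at most $C\sqrt{m/m'}$. $\square$

### 5.3 The lower bound

Given widths $m_1<\dots<m_L$ and sign matrices $A_l$ of size $m_{l+1}\times m_l$, define $F_l$ on $\mathbb R^{m_l}$ by
$$
F_1(u)=\frac1{\sqrt{m_1}}\sum_j\sigma(u_j),\qquad F_{l+1}(u)=F_l\Big(\frac{A_l^{\mathsf T}\sigma(u)}{2\sqrt{m_{l+1}}}\Big). \tag{9}
$$
If the $A_l$ are balanced, then $F_l$ is a bias-free ReLU network in $\mathcal F_l(m_l)$. It is 1-Lipschitz and positively homogeneous.

**Theorem 5.6 (Lower bound).** For each $L\ge2$ there are $\varepsilon_L,c_L>0$ with the following property. For all large $n$ there are widths $m_1<\dots<m_L\le n$ such that, with probability $1-o(1)$ over independent random sign matrices, $F_L$ belongs to $\mathcal F_L(n)$ and admits an absolutely continuous probability measure $\mu$ on $B\subset\mathbb R^{m_L}$ for which
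$$
\|g-F_L\|_{L^2(\mu)}\le\varepsilon_L\quad\Longrightarrow\quad\log N\ge c_L\,\frac{n^{\theta_L}}{(\log n)^{\theta_{L-1}}}
$$
for every ridge sum $g$ of length $N$. In particular, (2) holds for $0<\varepsilon\le\varepsilon_L$ and all large $n$.

*Proof.* *Step 1: constants.* Put $\alpha_*=\min\{\alpha_1,\frac14\}$ and $\gamma_1=\alpha_*$. For $l=1,\dots,L-1$ in turn, choose $\beta_l\in(0,1]$ and an integer $q_l$, and define $\gamma_{l+1}$, so that
$$
2C_1\beta_l^2\le\tfrac14\alpha_*\gamma_l,\qquad q_l\ge\max\{C_0^2,\beta_l^{-6}\},\qquad \gamma_{l+1}=\tfrac14\alpha_*\beta_l\gamma_l.
$$
None of these depends on $n$. Let $m_1=\lfloor n/(q_1\cdots q_{L-1})\rfloor$ and $m_{l+1}=q_lm_l$.

*Step 2: matrices.* Put $k_1=1$, $k_2=\lfloor\sqrt{m_1}\rfloor$, and
$$
k_{l+1}=\Big\lfloor\sqrt{\frac{k_lm_l}{6\log(2m_{l+1}+1)}}\Big\rfloor\qquad(2\le l<L).
$$
By induction, for $l\ge2$ and large $n$, $k_l$ lies between two positive multiples of $n^{\theta_l}(\log n)^{-\theta_{l-1}}$, with constants depending on $L$. In particular $k_{l+1}\ge k_l$. By Lemma 5.3, with probability $1-o(1)$ every $A_l$ is balanced and $(k_{l+1},k_l)$-spread. Fix such matrices.

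*Step 3: the two laws.* Under $\mathbb P_\pm$ start from $\tau^{(1)}=\pm\mathbf 1$. These laws agree to order 1. For $l<L$, apply (8) to $\tau^{(l)}$ with $A_l$ and $\beta_l$, obtaining $t^{(l)}$ and $\tau^{(l+1)}$. By Lemma 5.4, the two laws of $\tau^{(L)}$ agree to order $k_L$. Draw $a,b$ from $\tau^{(L)}$ by (6), and put $t^{(L)}=a+b$.

*Step 4: the network separates them.* Let $\Delta_l$ be the mean of $F_l(t^{(l)}/\sqrt{m_l})$ under $\mathbb P_+$ minus its mean under $\mathbb P_-$. Lemma 5.1 gives $\Delta_1=2\alpha_1\ge\gamma_1$. By homogeneity,
$$
F_{l+1}\Big(\frac{t^{(l+1)}}{\sqrt{m_{l+1}}}\Big)=\frac12F_l\Big(\frac{A_l^{\mathsf T}\sigma(t^{(l+1)})}{m_{l+1}}\Big).
$$
Suppose that $\Delta_l\ge\gamma_l$. Apply Lemma 5.5 under each law, and use that $F_l$ is 1-Lipschitz and homogeneous. This gives
$$
\Delta_{l+1}\ge\tfrac12\alpha_*\beta_l\gamma_l-C_1\big(q_l^{-1/2}+\beta_l^3\big)\ge\tfrac12\alpha_*\beta_l\gamma_l-2C_1\beta_l^3\ge\gamma_{l+1}.
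$$
Thus the rounding $Y=t^{(L)}/(4\sqrt{m_L})$ satisfies $\mathbb E_+F_L(Y)-\mathbb E_-F_L(Y)\ge\gamma_L/4$.

Take $\varepsilon_L=\gamma_L/160$. Proposition 4.3 gives $N\ge c_L4^{k_L}/n$, which proves the lower bound. A ReLU network of width $N$ is a ridge sum of length $N$, and uniform error dominates $L^2(\mu)$ error. Together with Theorem 3.6 this proves (2). $\square$

## 6 An explicit example and two consequences

For two hidden layers no random matrices are needed. We treat the network (3), and then apply the upper bound to deeper competitors and to learning.

### 6.1 The Hadamard network

**Theorem 6.1 (An explicit extremal network).** There are absolute constants $\varepsilon_0,c,C>0$ such that, for every large power of two $d$ and $0<\varepsilon\le\varepsilon_0$,
$$
e^{c\sqrt d}\le N(f_d,\varepsilon)\le e^{C\sqrt d/\varepsilon}.
$$
The lower bound holds for arbitrary ridge sums, in $L^2$ of an absolutely continuous probability measure on $B$.

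*Proof.* The upper bound is Theorem 3.6. For the lower bound, choose $\beta\in(0,1]$ with $16C_1\beta^2\le\alpha_1$, and a power of two $q\ge\max\{C_0^2,\beta^{-6}\}$.

The rows of $\sqrt dH$ are the characters $h$ of $\mathbb F_2^{\log_2d}$. Fix a subgroup $\mathcal G$ of $d/q$ characters. Let the columns of $A$ be its $m=d/q-1$ nontrivial members. Then $A^{\mathsf T}A=dI$ and $A^{\mathsf T}\mathbf 1=0$, so $A$ is balanced.

Apply (8) to $\tau=\pm\mathbf 1$. By Lemma 5.4, the two laws of $\tau'$ agree to order $\lfloor\sqrt m\rfloor$. Let $Y$ be the rounding of $\tau'$, and put $z=\sigma(a+b)\in\{0,2\}^d$. Then
$$
4f_d(Y)=d^{-3/2}\sum_h\sigma(\langle h,z\rangle).
$$
By Proposition 4.3, it suffices to show that the two means of this expression differ by at least a positive constant. The trivial character contributes at most $2d^{-1/2}$.

*Nontrivial characters in $\mathcal G$.* These contribute $\sqrt{m/d}\,F_1(A^{\mathsf T}z/d)$, with $F_1$ as in (9) on $\mathbb R^m$. By Lemmas 5.1 and 5.5, their difference of means is, for large $d$, at least
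$$
(2q)^{-1/2}\big(\tfrac12\alpha_1\beta-4C_1\beta^3\big)\ge\tfrac14(2q)^{-1/2}\alpha_1\beta.
$$

*Characters outside $\mathcal G$.* The span of $\mathcal G$ consists of the vectors that are constant on the cosets of its annihilator. It contains $p$, and therefore $\tau'=\sin p$. So for $h\notin\mathcal G$, the variable $\langle h,z\rangle$ has conditional mean $\langle h,\frac12\mathbf 1+\frac14\tau'\rangle=0$ given $t$. Its conditional variance is $dV$, where
$$
V=\frac1d\sum_i\Big(\frac12+\frac{\tau_i'}4\Big)\Big(\frac32-\frac{\tau_i'}4\Big)\in\Big[\frac7{16},\frac{15}{16}\Big].
$$
We use the following normal approximation [9, Theorem 3.1]. For independent centred $X_i$ of total variance $s^2$, a 1-Lipschitz $\psi$, and a standard normal $Z$,
$$
\Big|\mathbb E\psi\Big(\sum_iX_i\Big)-\mathbb E\psi(sZ)\Big|\le3s^{-2}\sum_i\mathbb E|X_i|^3.
$$
Here the centred summands are bounded by 2, so the right side is at most 6. Given $t$, these characters therefore contribute $(1-1/q)\sqrt{V/(2\pi)}+O(d^{-1/2})$ in mean.

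For each fixed $j$, the power $V^j$ is a combination of functions $e^{i\langle\omega,t\rangle}$ with $\|\omega\|_\infty\le2j/\sqrt m$. By Lemma 5.1, $\mathbb E_+V^j=\mathbb E_-V^j$ once $m\ge4j^2$. Approximating the square root by polynomials on $[\frac7{16},\frac{15}{16}]$ gives $\mathbb E_+\sqrt V-\mathbb E_-\sqrt V\to0$. These characters thus change the difference of means by $o(1)$, and the proof is complete. $\square$

### 6.2 A depth hierarchy

**Corollary 6.2 (Every layer matters at linear width).** Let $L\ge2$, and let $F_{L+1}\in\mathcal F_{L+1}(n)$ and $\mu$ be given by Theorem 5.6. Let $g$ have the form (1) with $L$ hidden layers of width $w$, but with the norm constraints replaced by $|v|\prod_l\|W_l\|\le\Lambda$, where $\Lambda\ge1$. If $\|g-F_{L+1}\|_{L^2(\mu)}\le\varepsilon_{L+1}/2$, then
$$
w\Lambda^2\ge c_L\,\frac{n^{1+1/(2^L-2)}}{\log n}.
$$

*Proof.* If some $W_l$ vanishes, then $g$ is constant. Otherwise put $s_l=\prod_{j\le l}\|W_j\|$, and replace $W_l$ by $W_l/\|W_l\|$ and $\Phi_l(u)$ by $\Phi_l(s_lu)/s_l$. In either case $g/\Lambda\in\mathcal F_L(w)$.

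By Theorem 3.6, $g$ is uniformly within $\varepsilon_{L+1}/2$ of a ridge sum of length at most $\exp(C_L(w\Lambda^2)^{\theta_L})$. Theorem 5.6 then gives
$$
C_L(w\Lambda^2)^{\theta_L}\ge c_{L+1}\,n^{\theta_{L+1}}(\log n)^{-\theta_L}.
$$
Finally, $\theta_{L+1}/\theta_L=1+1/(2^L-2)$. $\square$

### 6.3 Agnostic learning

**Corollary 6.3 (Subexponential learning at fixed depth).** Let $L\ge1$ and $0<\varepsilon\le1$. There is an algorithm that takes $S=\lceil\exp(C_L(n/\varepsilon^2)^{1-2^{-L}})\rceil$ independent examples from any distribution of $(x,y)$ on $B\times[-1,1]$, with $B\subset\mathbb R^d$. It uses $O(dS^2)$ arithmetic operations and returns a predictor $\bar f$ with
$$
\mathbb E|\bar f(x)-y|\le\inf_{f\in\mathcal F_L(n),\ |f(0)|\le1}\mathbb E|f(x)-y|+\varepsilon,
$$
where the left side is also averaged over the sample.

*Proof.* Use the kernel $(1-\frac12\langle x,x'\rangle)^{-1}=\sum_j2^{-j}\langle x,x'\rangle^j$ of [24]. In its Hilbert space, $\langle\omega,\cdot\rangle^j$ has norm at most $(\sqrt2|\omega|)^j$. By Taylor expansion, $\cos(\langle\omega,\cdot\rangle-b)$ has norm at most $e^{\sqrt2|\omega|}$.

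Write a comparator as $f(0)+F(W_1x)$, and apply Proposition 3.5 to $F$ with accuracy $\varepsilon/2$. The comparator is then uniformly within $\varepsilon/2$ of a function whose Hilbert norm is at most $R=\exp(C_L'(n/\varepsilon^2)^{\theta_{L+1}})$.

The absolute loss is convex and $\sqrt2$-Lipschitz on this Hilbert space. Averaged stochastic gradient descent has expected excess risk at most $\sqrt2R/\sqrt S$ over the ball of radius $R$ [23, Theorem 14.8]. Take $S\ge8R^2/\varepsilon^2$. The kernel implementation needs $O(S^2)$ kernel evaluations. $\square$

## 7 Discussion

We summarize what the bounds say about depth and indicate what remains undecided.

**Main results.** Depth gives a superpolynomial advantage even when no layer expands distances, the domain is the unit ball, and the accuracy is constant. Each additional hidden layer halves the distance between the exponent $\theta_L$ and one. Both bounds come from the recursion $k\mapsto\sqrt{nk}$. In the upper bound it gives the bandwidth left after Gaussian smoothing. In the lower bound it gives the number of coordinates needed to make $k$ outputs of a random sign matrix large.

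**Position among related results.** The collapse to polynomial size under $\ell^1$ bounds [27] does not extend to spectral norms. The question of [21] has a positive answer even when the target is exactly a normalized ReLU network of linear width and the shallow weights are unrestricted.

**Open problems.** The correct power of $\log n$ in (2) is unknown for $L\ge3$, as is the sharp dependence on $\varepsilon$. We do not know whether $\varepsilon_L$ can be chosen independently of $L$. It also remains open whether a normalized network of fixed depth and width polynomial in $d$ can require $e^{\Omega(d)}$ shallow neurons.
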